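\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\est}{\mathrm{est}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Batched Updates Are Minimax Optimal for\\ Contractive Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation estimates the fixed point of a $\gamma$-contraction from noisy samples of the operator. Let $h=1/(1-\gamma)$ be the horizon and $\sigma$ the noise level. About $\sigma^2h^2/\epsilon^2$ samples distinguish the fixed point from a given point at distance $\epsilon$. Batched methods, which spend a fresh batch on every update, use $h$ times as many. We prove that this extra factor is unavoidable. Under norm-sub-Gaussian noise, the minimax error over general contraction norms, with $T$ samples and confidence $1-\delta$, is $\Theta(\sigma h\sqrt{(h+\log(1/\delta))/T})$, and a batched iteration attains it. The lower bound holds in high dimension for \emph{every} estimator, even one that receives the sampled operators in full and reuses them with unlimited computation. For the sup norm, we prove the cubic lower bound in two forms: for all estimators, when the noise is only assumed to average at the square-root rate, and for all online algorithms, with bounded noise in dimension nearly linear in $h$. We also identify a setting in which replaying samples provably beats every online algorithm.
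\end{abstract}

\section{Introduction}
Our goal is to estimate the fixed point $x^*$ of a map $F$ that is a $\gamma$-contraction in some norm and is observed through unbiased random operators. This is the contractive form of stochastic approximation (SA)~\cite{robbins}. With the Euclidean norm it covers strongly convex optimization, and with the sup norm it covers much of reinforcement learning (RL). The discount $\gamma$ is usually close to one, so the main issue is how the sample size depends on the horizon $h=1/(1-\gamma)$.

For Euclidean contractions, classical SA reaches accuracy $\epsilon$ with about $\sigma^2h^2/\epsilon^2$ samples. For the sup norm and for general norms, the known guarantees scale as $\sigma^2h^3/\epsilon^2$~\cite{wainwright,chen,bravo}. Variance reduction improves the leading term, but it needs the individual sampled operators to be Lipschitz~\cite{mou}.

The known lower bounds do not explain the third power of $h$. Testing between two affine maps gives $\sigma^2h^2/\epsilon^2$~\cite{shehu}. The closest result to ours is due to Bravo and Contreras~\cite{bravo}, who prove an $\Omega(\epsilon^{-3})$ bound for the residual of nonexpansive maps. It applies to a restricted class of oracle algorithms that includes averaged iterations. It does not say how much information the samples contain.

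Zhu, Heath, and Mitra~\cite{zhu} recently showed that splitting the data into batches, with one update per batch, gives short high-probability proofs for SGD and federated learning (FL). They assume regularity of the population objective only, and they conjecture that the method extends to other SA problems. Their simplicity has a visible price. Each update sees a small fraction of the data, and in their strongly convex setting this loses a factor of the condition number. We ask whether, for general SA, any method can avoid this price. Our contributions are as follows.

$\bullet$ \textbf{The Exact Minimax Rate.} Under the noise assumption of~\cite{zhu}, a batched iteration has error $O(\epsilon_{T,\delta})$ with probability $1-\delta$, where
\begin{equation}\label{eq:rate}
\epsilon_{T,\delta}:=\sigma h\sqrt{\frac{h+\log(1/\delta)}{T}}
\end{equation}
(Theorem~\ref{thm:upper}). This is the easy direction. Our main result, Theorem~\ref{thm:lower}, is a matching lower bound with no logarithmic gap. It holds for all estimators, so in the worst case neither replay, nor variance reduction, nor unlimited computation improves on sample splitting. To our knowledge, it is the first lower bound for all estimators in this model that grows faster than $h^2$.

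$\bullet$ \textbf{The Sup Norm.} The batching analysis uses the noise only through the rate at which it averages out. Under that assumption alone, batching is optimal among all estimators in the sup norm (Theorem~\ref{thm:sup}). With bounded noise, it is optimal up to a logarithm among all online algorithms, already in dimension $O(h\log T)$ (Theorem~\ref{thm:online}).

$\bullet$ \textbf{When Replay Helps.} For sup-norm contractions with noise bounded in the Euclidean norm, replay lowers the exponent of $h$ from $3$ to $5/2$ (Theorem~\ref{thm:replay}). Lower bounds for online algorithms therefore do not carry over to general estimators, and Theorems~\ref{thm:lower} and~\ref{thm:sup} need a different mechanism.

Several ingredients are borrowed. The full-access model is the global oracle of~\cite{foster}. Chains that reveal one direction at a time, and rare informative samples, come from oracle lower bounds~\cite{carmon,arjevani,bravo}. Coordinates that no sample observes appear in~\cite{shalev}, and our sketches are those of~\cite{charikar}. The new element is a contraction that a fresh sample can evaluate at any point, although reusing old samples gives no further progress.

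\section{Problem Formulation and Motivation}
Let $\|\cdot\|$ be a norm on $\R^d$, scaled so that $\|x\|\le\|x\|_2$. Let $\xi_1,\dots,\xi_T$ be i.i.d., and let each define an operator $G(\cdot,\xi_t):\R^d\to\R^d$. An \emph{estimator} is any measurable, possibly randomized, function of these $T$ operators. It knows the norm, $\gamma$, and $\sigma$. The letters $c,C$ denote positive universal constants, and $a_+=\max\{a,0\}$.

\begin{problem}
Determine the smallest $e(T,\delta)$ for which some estimator $\hat x$ guarantees $\|\hat x-x^*\|\le e(T,\delta)$, with probability at least $1-\delta$, under the following assumptions.
\end{problem}

\begin{assumption}[Contraction]\label{as:con}
For all $x,y$, we have $\|F(x)-F(y)\|\le\gamma\|x-y\|$, where $\gamma\in(0,1)$.
\end{assumption}

\begin{assumption}[Unbiased Operator]\label{as:unb}
For all $x$, we have $\E[G(x,\xi)]=F(x)$.
\end{assumption}

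\begin{assumption}[Norm-Sub-Gaussian Noise]\label{as:sg}
For all $x$, we have $\E\exp(\|G(x,\xi)-F(x)\|_2^2/\sigma^2)\le\exp(1)$.
\end{assumption}

The last two are the noise assumptions of~\cite{zhu}. As in that paper, no continuity is required of $G(\cdot,\xi)$. We need a dimension-free form of their variance-reduction step.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\bar X$ be the mean of $H$ independent zero-mean vectors with $\E\exp(\|X_i\|_2^2/\sigma^2)\le\exp(1)$. Then $\E\exp(H\|\bar X\|_2^2/(C\sigma^2))\le2$, and for all $\lambda\ge0$,
\begin{equation*}
\E e^{\lambda\|\bar X\|_2}\le\exp\big(C\lambda\sigma/\sqrt H+C\lambda^2\sigma^2/H\big).
\end{equation*}
\end{lemma}
\begin{proof}
By~\cite[Theorem 2.1]{juditsky}, for all $r\ge0$,
\begin{equation*}
\P\big(\|\bar X\|_2\ge\sqrt2(1+r)\sigma/\sqrt H\big)\le e^{-r^2/3}.
\end{equation*}
Both claims are standard consequences of this sub-Gaussian tail bound.
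\end{proof}

\subsection{Challenges in the Analysis}
$\bullet$ \textbf{Testing Stops at $h^2$.} Suppose the fixed points of $F$ and $F'$ are $\epsilon$ apart. Then $\|F'(x^*)-F(x^*)\|\ge\epsilon/h$, so $O(\sigma^2h^2/\epsilon^2)$ samples tell the two maps apart. No two-point argument can produce a third factor of $h$.

$\bullet$ \textbf{Ordinary Chains Do Not Survive Reuse.} Oracle lower bounds hide a sequence of keys, each of which unlocks the next. Once a key has been recovered exactly, the next query no longer depends on the noise. The same batch can then be used again, and a union bound covers the whole chain. We need keys that can be approximated well enough to advance, but cannot be recovered exactly.

All our hard instances use the following contraction. It measures how far its input has advanced along a hidden curve and returns a point one step further.

\begin{lemma}[Hidden Curve]\label{lem:curve}
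Let $L=\lfloor h\rfloor+1$, and let $u_0,\dots,u_{L-1}$ be unit vectors, called keys, in a normed space $Y$. Let $\varphi_j:Y\to\R$ be $1$-Lipschitz, with $\varphi_j(ru_j)=r$ for $r\in[0,h]$. For $x=(x_0,\dots,x_{L-1})\in Y^L$, define
\begin{align*}
p(t)&=\big((t-j)_+u_j\big)_{0\le j<L},\\
\tau(x)&=\min\Big\{h,\ \min_{j}\big(j+\varphi_j(x_j)_+\big)\Big\},\\
F(x)&=p(1+\gamma\tau(x)).
\end{align*}
Then $F$ is a $\gamma$-contraction in the norm $\max_j\|x_j\|_Y$, with fixed point $p(h)$.
\end{lemma}
\begin{proof}
Both $p$ and $\tau$ are $1$-Lipschitz. Moreover, $\tau(p(h))=h$ and $1+\gamma h=h$.
\end{proof}

We write $j_*=\lfloor h/2\rfloor$. Block $j_*$ of the fixed point has length at least $h/2$, so an accurate estimator must learn $u_{j_*}$.

\section{Batched SA Algorithm}
\textbf{Core Idea.} Following~\cite{zhu}, and phased Q-learning before it~\cite{kearns}, we hold the iterate fixed during a batch and then replace it by the batch average. Later updates damp earlier errors, so we let the batches grow geometrically. For $K\le T/2$ batches, set
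\begin{equation}\label{eq:batch}
H_k=\big\lceil\gamma^{K-1-k}\,T/(2h)\big\rceil,\qquad 0\le k<K.
\end{equation}
These batches use at most $T/2+K\le T$ samples.

\begin{algorithm}[t]
\caption{\texttt{Batched SA}}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $K$, $\gamma$. Set $x^{(0)}=0$.
\For{$k=0,\dots,K-1$}
\State Draw $H_k$ fresh samples, with $H_k$ as in~\eqref{eq:batch}
\State $x^{(k+1)}\gets$ the average of $G(x^{(k)},\xi)$ over them
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound, \texttt{Batched SA}]\label{thm:upper}
Under Assumptions~\ref{as:con}--\ref{as:sg}, with probability at least $1-\delta$,
\begin{equation*}
\|x^{(K)}-x^*\|\le\gamma^K\|x^*\|+C\epsilon_{T,\delta}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $e_k=x^{(k+1)}-F(x^{(k)})$. By contraction, the error is at most $\gamma^K\|x^*\|+W$, where $W=\sum_k\gamma^{K-1-k}\|e_k\|_2$. Put $b_k=\gamma^{K-1-k}\sigma/\sqrt{H_k}$. From~\eqref{eq:batch} and $1/(1-\sqrt\gamma)\le2h$,
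\begin{equation}\label{eq:bk}
\sum_kb_k\le\frac{3\sigma h^{3/2}}{\sqrt T},\qquad\sum_kb_k^2\le\frac{2\sigma^2h^2}{T}.
\end{equation}
Batch $k$ is independent of the past. Applying Lemma~\ref{lem:avg} conditionally to each batch gives $\E e^{\lambda W}\le\exp(C\lambda\sum b_k+C\lambda^2\sum b_k^2)$. The Chernoff bound finishes the proof.
\end{proof}

\section{Main Results and Analysis}
We now show that Theorem~\ref{thm:upper} cannot be improved. The hard instances consist of $J$ copies of a chain with $L$ Euclidean blocks $x_{i,j}\in\R^m$, under the mixed norm
\begin{equation}\label{eq:norm}
\|x\|=\Big(\sum_{i=1}^J\max_{0\le j<L}\|x_{i,j}\|_2^2\Big)^{1/2}\le\|x\|_2 .
\end{equation}

\begin{lemma}[Key Technical Lemma]\label{lem:key}
Let $T\ge h\ge10$ and $J=\lceil50T/L\rceil$. There is a finite family of instances in dimension at most $T^{Ch}$ with the following properties. Each satisfies Assumptions~\ref{as:con}--\ref{as:sg} for the norm~\eqref{eq:norm}, with $\sigma=52J$ and $\|x^*\|=h\sqrt J$. On a uniformly random member, every estimator has $\|\hat x-x^*\|\ge h\sqrt J/12$ with probability at least $0.9$.
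\end{lemma}

The proof appears at the end of this section.

\begin{remark}
In each copy, the keys describe one long binary string at finer and finer resolutions. An informative sample shows the string with a small random set of positions erased. It corrects almost all errors in any \emph{fixed} approximation of the string, and so yields the next key. Applying the same sample twice achieves nothing, because the remaining errors lie exactly where it is erased. Thus each copy needs $\Omega(h)$ informative samples.
\end{remark}

\begin{theorem}[Lower Bound, All Estimators]\label{thm:lower}
Let $\gamma\in(0,1)$, $\sigma>0$, $T\ge h$, and $0<\delta\le1/16$. There is a norm of the form~\eqref{eq:norm}, in dimension at most $T^{Ch}$, for which the following holds. For every estimator, some instance satisfies Assumptions~\ref{as:con}--\ref{as:sg}, has $\|x^*\|\le\epsilon_{T,\delta}$, and gives
\begin{equation*}
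\P\big(\|\hat x-x^*\|\ge c\,\epsilon_{T,\delta}\big)\ge\delta .
\end{equation*}
\end{theorem}
\begin{proof}
First let $h\ge\max\{10,\log(1/\delta)\}$. Replacing $G(x,\xi)$ by $\lambda G(x/\lambda,\xi)$ multiplies the noise, the fixed point, and the error by $\lambda$. Apply this to Lemma~\ref{lem:key} with $\lambda=\sigma/(52J)$, and use $25T/h\le J\le51T/h$.

Otherwise $h\le C\log(1/\delta)$. On $\R$, take $G(x,\xi)=\gamma x\pm b+\xi$, where $\xi\sim N(0,\sigma^2/4)$ and $b=\sigma\sqrt{\log(1/\delta)/(16T)}$. The fixed points are $\pm bh$. The two laws of the data have KL divergence $\frac12\log(1/\delta)$. By the Bretagnolle--Huber inequality, every test errs under one of them with probability at least $\sqrt\delta/4\ge\delta$.
\end{proof}

We note three consequences.

$\bullet$ \textit{Sample Splitting Is Optimal.} With $K=\lfloor T/2\rfloor$, the first term in Theorem~\ref{thm:upper} is exponentially small in $T/h$. The two theorems then match up to constants in $\sigma$, $h$, $T$, and $\delta$. Since $\|x^*\|\le\epsilon_{T,\delta}$, the lower bound does not come from a distant initialization.

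$\bullet$ \textit{Federated SA.} Suppose $M$ agents each hold $T$ independent samples with noise as in Assumption~\ref{as:sg}, and only the average of their mean operators is a contraction. Averaging each batch across agents replaces $\sigma$ by $\sigma/\sqrt M$ in Theorem~\ref{thm:upper}, using $K$ communication rounds. Theorem~\ref{thm:lower} applied to $MT$ samples shows that even pooling all the data cannot improve this statistical error.

$\bullet$ \textit{Nonexpansive Maps.} We have $\|x-F(x)\|\ge\|x-x^*\|/h$. Fix $R$ and $\sigma$, let $T$ be large, and take $h=(R^2T/\sigma^2)^{1/3}$ in the rescaled Lemma~\ref{lem:key}. Then $\|x^*\|\le R$, and the residual is at least $c(\sigma^2R/T)^{1/3}$ with probability at least $0.9$. Hence an $\Omega(\epsilon^{-3})$ bound, as in~\cite{bravo}, holds for all estimators.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:key}.} Set
\begin{equation*}
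\omega=(100T)^5,\qquad Z_j=\omega^{L+4-j}\ \ (j\in\mathbb Z),\qquad n=Z_0 .
\end{equation*}
Let $D$ be the Hamming distance on $\{\pm1\}^n$. The kernel $e^{-D/Z_j}$ has unit diagonal and is positive semidefinite, being a product of such kernels over the coordinates. By the Johnson--Lindenstrauss lemma, there are unit vectors $v_j(a)\in\R^m$, with $m\le Cn\omega^2$, such that
\begin{equation}\label{eq:kernel}
\big|\ip{v_j(a)}{v_j(a')}-e^{-D(a,a')/Z_j}\big|\le1/\omega
\end{equation}
for all strings $a,a'$ and all $0\le j<L$. In particular,
\begin{equation}\label{eq:close}
D(a,a')\le Z_{j+1}\ \Rightarrow\ \|v_j(a)-v_j(a')\|_2\le2/\sqrt\omega .
\end{equation}
Samples will carry two kinds of hints about a hidden string $s$.

A \emph{sketch} consists of $\omega^4$ independent standard Gaussian vectors $g\in\R^m$, together with the bits $\sign\ip{g}{v_j(s)}$ for all $j$. For $y\in\R^m$, let $f$ be the fraction of these $g$ for which $\sign\ip gy$ differs from the stored bit at level $j$. Put $\est_j(y)=\|y\|_2\cos(\pi f)$. For $y\ne0$, the mean of $\pi f$ is the angle between $y$ and $v_j(s)$. By Hoeffding's inequality, each fixed $y$ satisfies
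\begin{equation}\label{eq:sketch}
|\est_j(y)-\ip y{v_j(s)}|\le\|y\|_2/\omega
\end{equation}
except with probability $e^{-2\omega}$.

A \emph{reveal} shows $s$ with each position erased independently with probability $\omega^{-5}$. Let $a$ be a string and $\ell\le L$ an integer, both independent of the erasures. Let $b$ be $a$ corrected on the positions shown. Then
\begin{equation}\label{eq:reveal}
D(a,s)\le Z_{\ell-1}\ \Rightarrow\ D(b,s)\le Z_{\ell+3}
\end{equation}
except with probability $e^{-\omega}$. Indeed, $D(b,s)$ is then binomial with mean at most $Z_{\ell+3}/\omega$, and $Z_{\ell+3}\ge\omega$, so the Chernoff bound applies.

\begin{lemma}[Few Reveals Do Not Locate the String]\label{lem:hide}
Let $s$ be uniform. Let $\hat s$ be computed from $T$ independent sketches, at most $L/25$ independent reveals, and independent randomness. Then $\P(D(\hat s,s)\le Z_{j_*})\le2e^{-\omega}$.
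\end{lemma}
\begin{proof}
Let $U$ count the positions erased in every reveal. Since $j_*\ge L/5+1$, we have $\E U\ge n\omega^{-L/5}\ge\omega Z_{j_*}\ge\omega^6$. Hence $U\ge\omega Z_{j_*}/2$ except with probability $e^{-\omega}$.

Condition on erasure patterns with this property, on the positions shown, on the Gaussian vectors, and on the extra randomness. The $U$ erased bits remain uniform. The sketches hold at most $TL\omega^4\le\omega^5$ bits, so $\hat s$ ranges over at most $2^{\omega^5}$ strings. Each of these lies within distance $Z_{j_*}\le U/4$ of $s$ with probability at most $e^{-U/8}$. Finally, $2^{\omega^5}e^{-\omega^6/16}\le e^{-\omega}$.
\end{proof}

For a string $s$, apply Lemma~\ref{lem:curve} with
\begin{equation*}
u_j=v_j(s),\qquad\varphi_j(y)=\ip{\Pi y}{v_j(s)},
\end{equation*}
where $\Pi$ is the projection onto the Euclidean ball of radius $h$. Call the resulting maps $p_s$, $\tau_s$, and $F_s$. Put $\eta=3h\sqrt{L/\omega}\le1$.

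\begin{lemma}[Fresh Hints Evaluate the Map]\label{lem:eval}
There is a map $A$ computed from one sketch, and a map $B$ computed from that sketch and one reveal, with the following properties. Both take values of Euclidean norm at most $h\sqrt L$. For each fixed $x$ and $s$, with probability at least $1-2e^{-\omega}$,
\begin{equation*}
\|A(x)-F_s(x)\|_2\le12,\qquad\|B(x)-F_s(x)\|_2\le\eta .
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Candidate lists.} Let $y_j=\Pi x_j$. Among the strings $a$ with $\ip{y_j}{v_j(a)}\ge1/2$, choose by a fixed rule a maximal set $\mathcal C_j$ whose pairwise distances exceed $Z_j\log\omega$. This set depends only on $x$. By~\eqref{eq:kernel}, its vectors $v_j(a)$ have pairwise inner products at most $2/\omega$. Writing $N=|\mathcal C_j|$, we get
\begin{equation*}
\frac N2\le h\Big\|\sum_{a\in\mathcal C_j}v_j(a)\Big\|_2\le h\sqrt{N+2N^2/\omega},
\end{equation*}
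so $N\le8h^2$. Therefore, except with probability $e^{-\omega}$, \eqref{eq:sketch} holds for every $\est_j(y_j)$ and for every $\est_{j-1}(v_{j-1}(a))$ with $j\ge1$ and $a\in\mathcal C_j$. We analyze the construction on this event.

\emph{Construction.} Define $\hat\tau$ as $\tau_s(x)$, with each $\varphi_j(x_j)$ replaced by $\est_j(y_j)$. Then $|\hat\tau-\tau_s(x)|\le h/\omega$. Put $\ell=\lfloor\hat\tau\rfloor-1$ and $\hat t=1+\gamma\hat\tau\le h$. If $\ell\ge1$ and $\mathcal C_\ell$ is nonempty, let $a$ maximize $\est_{\ell-1}(v_{\ell-1}(a))$ over $\mathcal C_\ell$. Otherwise let $a$ be the all-ones string. Let $b$ be $a$ corrected by the reveal, and set
\begin{equation*}
A(x)=p_a(\hat t),\qquad B(x)=p_b(\hat t).
\end{equation*}

\emph{The candidate is close.} We claim that $D(a,s)\le Z_{\ell-1}$. For $\ell\le0$ this holds because $Z_{\ell-1}\ge n$. For $\ell\ge1$, we have $\tau_s(x)\ge\ell+1/2$, so $\ip{y_\ell}{v_\ell(s)}\ge1/2$. By maximality, some member of $\mathcal C_\ell$ is within distance $Z_\ell\log\omega$ of $s$. Comparing $a$ with this member through~\eqref{eq:kernel} and~\eqref{eq:sketch} gives
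\begin{equation*}
e^{-D(a,s)/Z_{\ell-1}}\ge1-(4+\log\omega)/\omega\ge1/e .
\end{equation*}
This proves the claim. By~\eqref{eq:reveal}, $D(b,s)\le Z_{\ell+3}$ except with probability $e^{-\omega}$.

\emph{Errors.} First, $\|p_s(\hat t)-F_s(x)\|_2\le h\sqrt L/\omega$. Since $\hat t<\ell+3$, only the blocks $j\le\ell+2$ of $A(x)$, $B(x)$, and $p_s(\hat t)$ can be nonzero. By~\eqref{eq:close}, $B(x)$ differs from $p_s(\hat t)$ by at most $2h/\sqrt\omega$ in each of them. This gives the bound on $B$. The same estimate holds for $A(x)$ in the blocks $j\le\ell-2$. Its other blocks have lengths at most $4,3,2,1$. Hence $\|A(x)-F_s(x)\|_2\le\eta+2\sqrt{30}\le12$.
\end{proof}

\emph{The instance.} Choose strings $s_1,\dots,s_J$, and let $F$ act as $F_{s_i}$ on copy $i$. Then $F$ is a $\gamma$-contraction in the norm~\eqref{eq:norm}, and $\|x^*\|=h\sqrt J$. The dimension is $JLm\le T^{Ch}$.

A sample draws, independently, a sketch of every string, a uniform index $I\in\{1,\dots,J\}$, an erasure pattern, and a Bernoulli variable $\chi$ with mean $\alpha=1/(100T)$. The erasure pattern gives a reveal of $s_I$ only. Let $A_i,B_i$ be the maps of Lemma~\ref{lem:eval} for copy $i$, and let $\beta_i=F_{s_i}-\E B_i$. On copy $i$, the sampled operator is
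\begin{equation}\label{eq:G}
G_i=A_i+J\,\mathbf 1\{I=i\}(B_i-A_i)+(\chi/\alpha)\beta_i .
\end{equation}
Its mean is $\E B_i+\beta_i=F_{s_i}$, so Assumption~\ref{as:unb} holds.

\emph{The noise.} Fix $x$. By Lemma~\ref{lem:eval}, $\|\beta_i\|_2\le\eta+4h\sqrt L\,e^{-\omega}\le2\eta$. Summed over all copies, the last term in~\eqref{eq:G} thus has Euclidean norm at most $200T\sqrt J\eta\le1$; here we used $h\le T$ and $JL\le102T$. Except with probability $2Je^{-\omega}$,
\begin{equation*}
\|G(x,\xi)-F(x)\|_2\le12\sqrt J+13J+1\le26J .
\end{equation*}
The left side never exceeds $5Jh\sqrt L$. With $\sigma=52J$, the expectation in Assumption~\ref{as:sg} is therefore at most $e^{1/4}+2Je^{h^2L-\omega}\le e$.

\emph{No estimator succeeds.} Condition on the variables $I$ and $\chi$ of all $T$ samples. With probability at least $0.99$, every $\chi$ is zero. The sampled operators, as functions on the whole space, are then determined by the sketches and reveals. At least $J/2$ copies receive at most $2T/J\le L/25$ reveals.

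Fix such a copy $i$. Let $\hat s$ minimize $\|\hat x_{i,j_*}-(h-j_*)v_{j_*}(a)\|_2$ over strings $a$. If $\|\hat x_{i,j_*}-x^*_{i,j_*}\|_2\le h/8$, then $\|v_{j_*}(\hat s)-v_{j_*}(s_i)\|_2\le1/2$. By~\eqref{eq:kernel}, this forces $D(\hat s,s_i)\le Z_{j_*}$. The other strings and their hints are independent of copy $i$, so by Lemma~\ref{lem:hide} this event has probability at most $2e^{-\omega}$. A union bound over the copies shows that, with probability at least $0.9$,
\begin{equation*}
\|\hat x-x^*\|\ge(h/8)\sqrt{J/2}\ge h\sqrt J/12 .
\end{equation*}
This proves Lemma~\ref{lem:key}. \hfill$\square$

\section{Extension to the Sup Norm}
\subsection{Problem Formulation}
We now take $\|\cdot\|=\|\cdot\|_\infty$, the norm in which Bellman operators contract. Here the answer depends on how the noise is measured and on whether samples may be stored. We first isolate the property of the noise that batching uses.

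\begin{assumption}[Square-Root Averaging]\label{as:avg}
For all $x$ and all $H\le T$,
\begin{equation*}
\E\Big\|\frac1H\sum_{t=1}^HG(x,\xi_t)-F(x)\Big\|_\infty^2\le\frac{\sigma^2}{H}.
\end{equation*}
\end{assumption}

Under this assumption, estimating $F$ at a given point carries no cost in the dimension. By~\eqref{eq:bk}, \texttt{Batched SA} has expected error at most $\gamma^K\|x^*\|_\infty+3\sigma h^{3/2}/\sqrt T$.

We call an algorithm \emph{$Q$-online} if it takes the samples in order, evaluates each at up to $Q$ adaptively chosen points, and never evaluates it again. Its memory and computation are unrestricted. This class contains standard SA, \texttt{Batched SA}, and single-pass variance reduction.

\subsection{Results and Analysis}
\begin{theorem}[Sup Norm, All Estimators]\label{thm:sup}
Let $T\ge h\ge10$. There is a dimension $d\le2^{T^{Ch}}$ for which the following holds. For every estimator, some instance satisfies Assumptions~\ref{as:con}, \ref{as:unb}, and~\ref{as:avg} in the sup norm, has $\|x^*\|_\infty\le\sigma h^{3/2}/\sqrt T$, and gives
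\begin{equation*}
\P\big(\|\hat x-x^*\|_\infty\ge c\,\sigma h^{3/2}/\sqrt T\big)\ge0.9 .
\end{equation*}
\end{theorem}
\begin{proof}
We keep the sketches and reveals, for one uniform string $s$, and change the keys. The coordinates of a block are now indexed by strings $z\in\{\pm1\}^n$. In Lemma~\ref{lem:curve}, take
\begin{align*}
u_j(s)_z&=1-2\min\{1,D(s,z)/Z_j\},\\
\varphi_j(y)&=h-\|y-hu_j(s)\|_\infty .
\end{align*}
For a string $a$ and an integer $r\ge0$, define
\begin{equation*}
F^r_a(x)=p_a\big(1+\gamma\min\{\tau_a(x),r\}\big),
\end{equation*}
and put $F_a^r=0$ for $r<0$. This map involves only the keys $j\le r$. Since $\|u_j(a)-u_j(s)\|_\infty\le2D(a,s)/Z_j$,
\begin{equation}\label{eq:trunc}
D(a,s)\le Z_{r+1}\ \Rightarrow\ \|F_a^r(x)-F_s^r(x)\|_\infty\le4h/\omega .
\end{equation}

\emph{Candidates.} Fix $x$, and let the string $a_j$ index a largest coordinate of $x_j$. If $\varphi_j(x_j)>0$, then $x_j$ is positive at $s$ and negative at every $z$ with $D(s,z)\ge Z_j$. Hence $D(a_j,s)<Z_j$. Let $k$ be the largest $j<L$ with $\min_iD(a_i,s)\le Z_j$. It follows that $\varphi_j(x_j)\le0$ for $j>k$, so $\tau_s(x)\le k+1$.

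Give each candidate $a_i$ a score: the largest $j$ with $\est_j(v_j(a_i))\ge1/2$, or $-1$ if there is none. Let $a$ be a candidate with the highest score, and call that score $\ell-1$. By~\eqref{eq:kernel} and~\eqref{eq:sketch}, except with probability $e^{-\omega}$, we have $D(a,s)\le Z_{\ell-1}$ and $\ell\in\{k,k+1\}$. Let $b$ be $a$ corrected by a reveal. Set
\begin{equation*}
A(x)=F_a^{\ell-2}(x),\qquad B(x)=F_b^{\ell+1}(x).
\end{equation*}
By~\eqref{eq:reveal} and~\eqref{eq:trunc}, except with probability $2e^{-\omega}$, $A(x)$ is within $4h/\omega$ of $F_s^{\ell-2}(x)$, and $B(x)$ is within $4h/\omega$ of $F_s^{\ell+1}(x)=F_s(x)$. Both always have sup norm at most $h$.

\emph{The sampled operator.} Let $\nu$ and $\chi$ be independent Bernoulli variables with means $q=L/(1000T)$ and $\alpha=1/(100T)$. Let $\beta=F_s-\E B$, so that $\|\beta(x)\|_\infty\le8h/\omega$. Define
\begin{equation*}
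G=A+(\nu/q)(B-A)+(\chi/\alpha)\beta .
\end{equation*}
This operator is unbiased. Its noise at $x$ equals
\begin{equation*}
\sum_{r\in\{k,k+1\}}\Big(1-\frac\nu q\Big)\mathbf 1\{\ell=r\}\big(F_s^{r-2}(x)-F_s(x)\big)+\rho ,
\end{equation*}
where the preceding bounds give $\E\|\rho\|_\infty^2\le1/T$. Each of the two summands is a fixed vector of sup norm at most $3$, multiplied by a zero-mean scalar of variance at most $1/q$. The mean of $H\le T$ noises therefore has root-mean-square norm at most $6/\sqrt{qH}+1/\sqrt T$. So Assumption~\ref{as:avg} holds with $\sigma=7/\sqrt q$.

\emph{No estimator succeeds.} By Markov's inequality, with probability at least $0.96$, every $\chi$ is zero and at most $L/25$ samples have $\nu=1$. Lemma~\ref{lem:hide} applies conditionally on these variables. If $\|\hat x-x^*\|_\infty<h/2$, then a largest coordinate of $\hat x_{j_*}$ is indexed by a string within distance $Z_{j_*}$ of $s$. Thus the error is at least $h/2$ with probability at least $0.9$. Rescaling by $\sigma\sqrt q/7$ completes the proof.
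\end{proof}

For online algorithms, both the large dimension and the heavy-tailed noise of this construction can be avoided.

\begin{theorem}[Sup Norm, Online Algorithms]\label{thm:online}
Let $T\ge h\ge2$, $m=\lceil4\log(50TQ)\rceil$, and $d=Lm$. For every $Q$-online algorithm, some instance on $\R^d$ satisfies Assumptions~\ref{as:con} and~\ref{as:unb} in the sup norm, has $\|x^*\|_\infty\le\sigma h^{3/2}/\sqrt T$, and gives
\begin{equation*}
\P\Big(\|\hat x-x^*\|_\infty\ge\frac{\sigma h^{3/2}}{28\sqrt T}\Big)\ge0.9 .
\end{equation*}
Its noise always has at most $m$ nonzero coordinates, each bounded by $\sigma$ in absolute value.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:curve}, take independent uniform keys $u_j\in\{\pm1\}^m$ and $\varphi_j(y)=\min_iu_{j,i}y_i$. Let $\ell(x)$ be the first $j$ with $\sign(x_j)\ne u_j$, or $L$ if there is none. The value $\tau(x)$ is determined by $x$ and $\ell=\ell(x)$, and it is at most $\ell$. So the blocks of $F(x)$ before $\ell$ are determined by $(x,\ell)$, and those after $\ell$ vanish. If $\ell<L$, block $\ell$ equals $ru_\ell$, where $r\in[0,1]$ is determined by $(x,\ell)$.

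Put $H=\lceil T/j_*\rceil$ and $\sigma_0=\sqrt{6H}$. A sample consists of vectors $y_j\in\{\pm\sigma_0\}^m$ with independent entries and $\E y_j=u_j$. To form $G(x,\xi)$, replace the block $ru_\ell$ of $F(x)$ by $ry_\ell$. The noise has at most $m$ nonzero entries, each of size at most $2\sigma_0$.

The two possible laws of an entry of $y_j$ have KL divergence at most $3/\sigma_0^2$. By Pinsker's inequality, $H$ copies of the entry identify the corresponding sign with probability at most $3/4$. The entries are independent, so any guess based on $H$ copies of $y_j$ equals $u_j$ with probability at most $(3/4)^m$.

Let $t_j$ be the index of the sample on which the algorithm first queries a point with $\ell(x)\ge j$. Consider a modified run in which every such query is answered as if $\ell(x)=j$. It agrees with the true run up to and including the choice of the first query with $\ell(x)>j$. Condition on the algorithm's randomness and on the keys and sample vectors of all levels below $j$. This fixes $t_j$. The modified run makes at most $HQ$ queries on samples $t_j,\dots,t_j+H-1$, and these depend on $u_j$ only through $H$ copies of $y_j$. Hence
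\begin{equation*}
\P(t_j\le T,\ t_{j+1}<t_j+H)\le HQ(3/4)^m .
\end{equation*}
Sum over $j<j_*$ and use $T\le j_*H\le2T$. Except with probability $2TQ(3/4)^m$, no query has $\ell(x)\ge j_*$.

On that event, the output equals the output of a run that stops at any such query. The latter output is independent of $u_{j_*}$, so its block $j_*$ has sign pattern $u_{j_*}$ with probability at most $2^{-m}$. Any other sign pattern gives error at least $h/2$. The two exceptional probabilities sum to less than $0.1$. Finally, rescale by $\sigma/(2\sigma_0)$ and use $H\le8T/h$.
\end{proof}

$\bullet$ \textit{The Cubic Rate Is Tight Online.} By Hoeffding's inequality and a union bound, noise bounded by $\sigma$ in the sup norm satisfies Assumption~\ref{as:avg} with $C\sigma\sqrt{\log(2d)}$ in place of $\sigma$. Thus \texttt{Batched SA} matches Theorem~\ref{thm:online} up to a factor $\sqrt{\log(2d)}$.

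$\bullet$ \textit{Implication for RL.} In Q-learning the worst-case noise level is of order $h$, and generic contraction analyses give $h^5/\epsilon^2$ samples~\cite{wainwright,chen}. Theorem~\ref{thm:online} shows that any better online guarantee must use more than contraction and bounded noise.

Our last result explains why the sup norm cannot replace~\eqref{eq:norm} in Theorem~\ref{thm:lower}. The algorithm reuses all samples at every step and adds Gaussian noise to limit overfitting. This device and its analysis come from adaptive data analysis~\cite{dwork,russo,feldman}.

\begin{theorem}[Sup Norm, Replay]\label{thm:replay}
Suppose Assumptions~\ref{as:con} and~\ref{as:unb} hold in the sup norm, and $\|G(x,\xi)-F(x)\|_2\le\sigma$ for all $x,\xi$. Let $w=\sqrt{2\log(2d)}$ and $\lambda=\sigma K^{1/4}/\sqrt{wT}$. Starting from $x^{(0)}=0$, iterate
\begin{equation*}
x^{(k+1)}=\frac1T\sum_{t=1}^TG(x^{(k)},\xi_t)+\lambda g_k ,
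\end{equation*}
where the $g_k$ are independent standard Gaussian vectors. Then
\begin{equation*}
\E\|x^{(K)}-x^*\|_\infty\le\gamma^K\|x^*\|_\infty+\frac{C\sigma hK^{1/4}\sqrt w}{\sqrt T}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $X$ be the trajectory. Replacing $G(\cdot,\xi_t)$ by $F$ shifts the mean of each Gaussian transition by at most $\sigma/T$. It also gives a law for $X$ that does not involve $\xi_t$. So the mutual information between $\xi_t$ and $X$, given the other samples, is at most $K\sigma^2/(2T^2\lambda^2)$. The samples are independent, so the chain rule gives
\begin{equation*}
I(\xi_1,\dots,\xi_T;X)\le\frac{K\sigma^2}{2T\lambda^2}=\frac{w\sqrt K}2 .
\end{equation*}
Let $e(x)$ be the error of the full-sample average at $x$. Lemma~\ref{lem:avg} and the Donsker--Varadhan inequality yield
\begin{equation*}
\E\|e(x^{(k)})\|_2^2\le\frac{C\sigma^2}T\Big(\log2+\frac{w\sqrt K}2\Big).
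\end{equation*}
Also $\E\|\lambda g_k\|_\infty\le\lambda w$. Each step therefore adds expected error at most $C\sigma K^{1/4}\sqrt{w/T}$. Unrolling the contraction multiplies this by at most $h$.
\end{proof}

\textbf{Main Takeaways.} With $K=\lceil h\log T\rceil$, the statistical error of replay is $\tilde O(\sigma h^{5/4}/\sqrt T)$. The instances of Theorem~\ref{thm:online} have Euclidean noise at most $\sigma\sqrt m$, so Theorem~\ref{thm:replay} applies to them. On this class, and up to logarithms, replay needs at most $\sigma^2h^{5/2}/\epsilon^2$ samples, while every online algorithm needs $\sigma^2h^3/\epsilon^2$.

\section{Conclusion}
We determined the high-probability minimax rate of contractive SA over general norms. A batched iteration attains it, so spending a fresh batch on each update is optimal in the worst case, even against estimators with full access to the data. We proved corresponding bounds in the sup norm, and exhibited a setting in which replay beats every online algorithm.

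The results have two limitations. First, our sampled operators are discontinuous. The assumptions allow this, and some irregularity is needed in view of~\cite{mou}. Second, the bounds for all estimators use very high dimension; only the online bound holds in nearly linear dimension. It remains open whether sample splitting is necessary in dimension polynomial in $h$ and $T$. In the setting of Theorem~\ref{thm:replay}, the optimal exponent of $h$ lies between $2$ and $5/2$, and its value is also open.

\end{document}
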